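\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=26mm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{mTh}{Main Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{keyLem}{Key-Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\sZ}{\mathscr{Z}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sW}{\mathscr{W}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\Uad}{\mathscr{U}_{\mathrm{ad}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\proj}{proj}

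\begin{document}

\begin{center}
\textbf{\Large A Direct Proof of the Optimality Conditions for\\[0.5ex]
Temperature Control of Kobayashi--Warren--Carter\\[0.5ex] Type Systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent
{\bf Abstract.}
We give short, self-contained proofs of the four Main Theorems of Antil, Kubota, Shirakawa and Yamazaki on the optimal control of a grain boundary model. The domain is smooth and bounded, of dimension $2$, $3$ or $4$. The model has a positive linear diffusion term, and its mobilities satisfy their convexity and Lipschitz conditions. We obtain the adjoint state from a stability estimate and the Hahn--Banach theorem. This one argument covers the regularized and the singular system, with bounded or unbounded control constraints, and applies to every optimal control. It needs neither differentiability of the cost nor approximating control problems. One side assertion on time regularity, apparently a misprint, is proved here with $L^2$ in place of the printed $L^\infty$.

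\section*{Introduction}

Fix $T>0$, $N\in\{2,3,4\}$, and a bounded domain $\Omega\subset\R^N$ with smooth boundary $\Gamma$ and outer normal $n_\Gamma$. Write $Q:=(0,T)\times\Omega$ and $\sH:=L^2(Q)$, and let $\|\cdot\|$ be the norm of $\sH$. By $\mathfrak K$ we denote the family of all nonempty sets
\[
K=\{u\in\sH \mid \kappa^0\le u\le\kappa^1\text{ a.e. in }Q\}
\]
with measurable obstacles $\kappa^0,\kappa^1:Q\to[-\infty,\infty]$. For $\eps\ge0$ and $K\in\mathfrak K$ we study the following problem.

\begin{description}
\item[\textmd{(OP)$_\eps^K$}] Among the controls $c=[u,v]\in\Uad^K:=K\times\sH$, minimize
\[
\cJ_\eps(c):=\frac{M_\eta}{2}\|\eta-\eta_{\rm ad}\|^2+\frac{M_\theta}{2}\|\theta-\theta_{\rm ad}\|^2+\frac{M_u}{2}\|u\|^2+\frac{M_v}{2}\|v\|^2 .
\]
\end{description}
Here the state $w=[\eta,\theta]$ is determined by
\[
\text{(S)}_\eps\quad
\begin{cases}
\partial_t\eta-\Delta\eta+g(\eta)+\alpha'(\eta)\sqrt{\eps^2+|\nabla\theta|^2}=M_uu&\text{in }Q,\\[1ex]
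\alpha_0(t,x)\partial_t\theta-\Div\Bigl(\alpha(\eta)\dfrac{\nabla\theta}{\sqrt{\eps^2+|\nabla\theta|^2}}+\nu^2\nabla\theta\Bigr)=M_vv&\text{in }Q,\\[2ex]
\nabla\eta\cdot n_\Gamma=0,\quad\theta=0&\text{on }(0,T)\times\Gamma,\\[0.5ex]
w(0)=w_0=[\eta_0,\theta_0]&\text{in }\Omega.
\end{cases}
\]
The system goes back to Kobayashi, Warren and Carter \cite{KWC}. The function $\theta$ is the local orientation of a polycrystal, $\eta$ measures how well the crystal is ordered, and $u$ plays the role of temperature. For $\eps=0$ the second equation is singular on the facets $\{\nabla\theta=0\}$.

After the one-dimensional study \cite{AKSY1}, Antil, Kubota, Shirakawa and Yamazaki \cite{AKSY} (see also \cite{AKSY2}) treated (OP)$_\eps^K$ in the present setting. Their proof has three stages:
\begin{description}
\item[\textmd{$\sharp\,1$)}] The state-system is solved by the abstract theory of \cite{AKSY1}, which uses subdifferentials and Mosco convergence.
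\item[\textmd{$\sharp\,2$)}] The cost is differentiated by means of the linear parabolic theory of \cite{ASY}. This is done in the restricted situation
\begin{center}
(r.s.0)\qquad $\eps>0$, \ $\eta_0\in L^\infty(\Omega)$, \ and \ $\kappa^0,\kappa^1\in L^\infty(Q)$.
\end{center}
\item[\textmd{$\sharp\,3$)}] Other data are approximated by data satisfying (r.s.0). A passage to the limit gives necessary conditions for \emph{some} optimal control.
\end{description}
Sensitivity analysis as in $\sharp\,2$) is a classical approach to quasilinear control problems (cf.\ \cite{CFY}). The later work \cite{AMS}, on a pseudo-parabolic variant of the model, also relies on a linearized system and treats $\eps=0$ separately.

We replace $\sharp\,1$) by a Galerkin argument, and both $\sharp\,2$) and $\sharp\,3$) by the following observation. The distance from \emph{any} trial function with the right initial value to the true state is bounded by its residual in the equation. We may therefore vary the state and the control independently, at a price proportional to the residual. For a linear space of variations which leave $\nabla\theta$ unchanged on the facets, the residual is differentiable by dominated convergence, even if $\eps=0$. The resulting first order inequality is convex, and a separating hyperplane is the adjoint state.

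Deriving multipliers from an error bound is the exact penalization principle of Clarke \cite[Proposition 2.4.3]{Clarke} and Ioffe \cite{Ioffe}; see also \cite{Burke}. The monotonicity computation behind our error bound is that of \cite[Key-Lemma 1]{AKSY}. Our contribution is to combine the two with a suitable choice of variations. Under the assumptions (A1)--(A3) of Section 3, we prove:
\begin{description}
\item[Main Theorem 1:] well-posedness of (S)$_\eps$ for $\eps\ge0$ and $w_0\in H^1(\Omega)\times H^1_0(\Omega)$.
\item[Main Theorem 2:] existence of optimal controls, and their weak subsequential convergence when the data converge.
\item[Main Theorem 3:] under (r.s.0), the optimality system, and strong subsequential convergence of optimal controls for uniformly bounded data.
\item[Main Theorem 4:] without (r.s.0), the generalized optimality system, now for \emph{every} optimal control.
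\end{description}
These contain the equally numbered theorems of \cite{AKSY}, except for the apparent misprint described in Remark \ref{rem:misprint}. No result of \cite{AKSY1,AKSY,ASY} is used.

Sections 1 and 2 contain standard facts and two elementary lemmas. The theorems are formulated in Section 3 and proved, in order, in Sections 4--7.

\section{Preliminaries}

\noindent\underline{\textbf{\textit{Function spaces.}}}
Let $H:=L^2(\Omega)$, $V:=H^1(\Omega)$, $V_0:=H^1_0(\Omega)$ with $|\psi|_{V_0}:=|\nabla\psi|_H$, and $D:=V\times V_0$. We set
\begin{gather*}
\sV:=L^2(0,T;V),\qquad \sV_0:=L^2(0,T;V_0),\qquad \sY:=\sV\times\sV_0,\qquad \sC:=C([0,T];[H]^2),\\
\sE:=W^{1,2}(0,T;[H]^2)\cap L^\infty(0,T;D),\qquad \sZ:=W^{1,2}(0,T;D^*)\cap\sY,\\
\sW_0:=\{\psi\in W^{1,2}(0,T;H)\cap\sV_0\mid\psi(0)=0\}.
\end{gather*}
The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(Q)$, and $(\cdot,\cdot)_H$ and $|\cdot|_H$ to $L^2(\Omega)$, for scalar and vector functions alike. Dualities are written $\langle\cdot,\cdot\rangle$, and $\wto$ is weak convergence. The operators $-\Delta:V\to V^*$ and $-\Div:[H]^N\to V_0^*$ are given by $\langle-\Delta\eta,\varphi\rangle=(\nabla\eta,\nabla\varphi)_H$ and $\langle-\Div b,\psi\rangle=(b,\nabla\psi)_H$. For $c=[u,v]$ we put $Mc:=[M_uu,M_vv]$.

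\medskip
\noindent\underline{\textbf{\textit{Convex functions and projections.}}}
The convex function $f_\eps(y):=\sqrt{\eps^2+|y|^2}$ on $\R^N$ satisfies
\begin{equation}\label{f1}
|f_\eps(y)-f_{\tilde\eps}(\tilde y)|\le|\eps-\tilde\eps|+|y-\tilde y|,
\end{equation}
so its subgradients have length at most $1$. Where $f_\eps(y)>0$ it is smooth, and
\begin{equation}\label{f2}
0\le\nabla^2f_\eps(y)\le I/f_\eps(y).
\end{equation}
We put $\nabla f_0(0):=0$ and $\nabla^2f_0(0):=0$. Then $\nabla f_\eps(y)\in\partial f_\eps(y)$ in all cases.

The projection of $\sH$ onto $K\in\mathfrak K$ is $\proj_Kh=\max\{\kappa^0,\min\{\kappa^1,h\}\}$. It is nonexpansive, and $\proj_Kh$ is the only $u\in K$ with $(h-u,\tilde u-u)\le0$ for all $\tilde u\in K$.

\medskip
\noindent\underline{\textbf{\textit{Standard facts.}}}
\begin{description}
\item[(Fact 1)] Bounded subsets of $\sE$ are relatively compact in $\sC$ \cite[Corollary 4]{Simon}.
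\item[(Fact 2)] For $X=V$ or $V_0$, the space $W^{1,2}(0,T;X^*)\cap L^2(0,T;X)$ embeds in $C([0,T];H)$ and contains $C^1([0,T];X)$ densely. Its elements satisfy $\frac{d}{dt}(y_1,y_2)_H=\langle\partial_ty_1,y_2\rangle+\langle\partial_ty_2,y_1\rangle$ \cite[Chapter XVIII, \S1]{DL}. By density, multiplication by a Lipschitz function $\beta$ on $\overline Q$ is bounded on this space and obeys the product rule. Hence
\begin{equation}\label{chain}
\langle\partial_ty,\beta y\rangle+\frac12\int_\Omega y^2\partial_t\beta\,dx=\frac12\frac d{dt}\int_\Omega\beta y^2dx=\langle\partial_t(\beta y),y\rangle-\frac12\int_\Omega y^2\partial_t\beta\,dx.
\end{equation}
\item[(Fact 3)] Since $N\le4$, we have $V\subset L^4(\Omega)$, and so $|\mu p|_{V^*}\le C|\mu|_H|p|_V$.
\item[(Fact 4)] If $\{b_n\}$ is bounded in $L^\infty(Q)$, $b_n\to b$ in measure, and $h_n\to h$ in $\sH$, then $b_nh_n\to bh$ in $\sH$. This is dominated convergence.
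\end{description}

\section{Auxiliary results}

\subsection{An energy estimate}

The first lemma will serve for both the state-system and the adjoint system.

\begin{lem}\label{lem:gronwall}
Let $\nu,\delta_*>0$ and $L\ge0$, and let $\alpha_0\ge\delta_*$ be Lipschitz on $\overline Q$. For $q=[p,z]\in\sZ$ put $E(t):=\int_\Omega(p^2+\alpha_0z^2)(t)\,dx$. Suppose that $F\in\sY^*$ and, a.e.\ in $(0,T)$,
\begin{equation}\label{diffineq}
\pm\tfrac12E'+|\nabla p|_H^2+\nu^2|\nabla z|_H^2\le L\bigl(|q|_H^2+2|p|_H|\nabla z|_H\bigr)+\langle F,q\rangle,
\end{equation}
where $q(0)=0$ if the sign is $+$, and $q(T)=0$ if it is $-$. Then
\[
|q|_{\sC}+|q|_{\sY}\le C_*|F|_{\sY^*},\qquad C_*=C_*(\nu,\delta_*,L,T).
\]
\end{lem}

\begin{proof}
Add $|p|_H^2$ to both sides. Young's inequality gives
\[
\pm E'+\min\{1,\nu^2\}|q|_D^2\le C\bigl(E+|F|_{D^*}^2\bigr).
\]
Apply Gronwall's lemma from the endpoint at which $E$ vanishes.
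\end{proof}

\subsection{A separation lemma}

\begin{lem}\label{lem:sep}
Let $\Lambda\ge0$, and let $S\subset\sY^*\times\R$ be a convex set containing the origin, such that $a+\Lambda|F|_{\sY^*}\ge0$ for all $[F,a]\in S$. Then there is $q\in\sY$ such that $a+\langle F,q\rangle\ge0$ for all $[F,a]\in S$.
\end{lem}

\begin{proof}
The open convex set $O:=\{[F,a]\mid a+\Lambda|F|_{\sY^*}<0\}$ does not meet $S$. By the Hahn--Banach theorem, there are a continuous linear functional $\ell$ and a number $\gamma$ with $\ell<\gamma$ on $O$ and $\ell\ge\gamma$ on $S$. As $0\in S\cap\overline O$, we have $\gamma=0$. As $[0,-1]\in O$, we may normalize $\ell(0,1)=1$. Since $\sY$ is reflexive, $\ell(F,a)=a+\langle F,q\rangle$ for some $q\in\sY$.
\end{proof}

\section{Main Theorems}

The following three assumptions are in force from now on.
\begin{description}
\item[\textmd{(A1)}] $\nu>0$, \ $M_\eta,M_\theta,M_u,M_v\ge0$, and $\eta_{\rm ad},\theta_{\rm ad}\in\sH$.
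\item[\textmd{(A2)}] $g\in C^1(\R)$ has a bounded derivative and a primitive $G\ge0$. Moreover, $\liminf_{s\to-\infty}g(s)=-\infty$ and $\limsup_{s\to\infty}g(s)=\infty$.
\item[\textmd{(A3)}] $\alpha\in C^2(\R)$ is convex, $\alpha'(0)=0$, and $\alpha',\alpha''$ are bounded. The function $\alpha_0$ is Lipschitz on $\overline Q$. Both $\alpha$ and $\alpha_0$ are bounded below by some $\delta_*\in(0,1)$.
\end{description}
For sequences of constraints we use one more condition.
\begin{description}
\item[\textmd{(A4)}] The obstacles $\kappa_n^0,\kappa_n^1$ of $K_n\in\mathfrak K$ converge a.e.\ to the obstacles $\kappa^0,\kappa^1$ of $K$, and there is $\bar\kappa\in\bigcap_nK_n$.
\end{description}
All four follow from the hypotheses of \cite{AKSY}. In particular, $\alpha\alpha'$ is Lipschitz there, and $0\le\delta_*\alpha''\le(\alpha\alpha')'$. We fix a common bound $L$ for $|g'|$, $|\alpha'|$ and $|\partial_t\alpha_0|$.

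\begin{defn}\label{def:sol}
A pair $w=[\eta,\theta]\in\sE$ is a \emph{solution with forcing} $F=[h,k]\in\sY^*$ if, for a.e.\ $t$ and all $[\varphi,\psi]\in D$,
\begin{gather}
\bigl(\partial_t\eta+g(\eta)+\alpha'(\eta)f_\eps(\nabla\theta),\varphi\bigr)_H+(\nabla\eta,\nabla\varphi)_H=\langle h,\varphi\rangle,\label{S1}\\
\begin{split}
(\alpha_0\partial_t\theta,\theta-\psi)_H&+\nu^2(\nabla\theta,\nabla(\theta-\psi))_H\\
&+\int_\Omega\alpha(\eta)\bigl(f_\eps(\nabla\theta)-f_\eps(\nabla\psi)\bigr)dx\le\langle k,\theta-\psi\rangle.
\end{split}\label{S2}
\end{gather}
It \emph{solves} (S)$_\eps$ if $F=Mc$ and $w(0)=w_0$.
\end{defn}

A \emph{flux} of $w\in\sE$ is a measurable field $\sigma$ with $\sigma\in\partial f_\eps(\nabla\theta)$ a.e.\ in $Q$. We define
\[
\cR_\eps(w,\sigma):=\bigl[\partial_t\eta-\Delta\eta+g(\eta)+\alpha'(\eta)f_\eps(\nabla\theta),\ \ \alpha_0\partial_t\theta-\Div(\alpha(\eta)\sigma+\nu^2\nabla\theta)\bigr]\in\sY^*.
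\]
By the subgradient inequality, every $w\in\sE$ with a flux $\sigma$ is a solution with forcing $\cR_\eps(w,\sigma)$.

\begin{mTh}\label{th1}
Let $\eps\ge0$, $w_0\in D$, and $c=[u,v]\in[\sH]^2$.
\begin{description}
\item[\textmd{(I-A)}] There is exactly one solution $w=[\eta,\theta]\in\sE$ of {\rm(S)}$_\eps$. It has a flux $\sigma$ with $\cR_\eps(w,\sigma)=Mc$, and $\eta\in L^2(0,T;H^2(\Omega))$. If $\eta_0$ and $u$ are essentially bounded, so is $\eta$.
\item[\textmd{(I-B)}] Suppose that
\begin{equation}\label{data}
0\le\eps_n\to\eps,\qquad w_{0,n}=[\eta_{0,n},\theta_{0,n}]\wto w_0\text{ in }D,
\end{equation}
and that $c_n=[u_n,v_n]\in[\sH]^2$ satisfies $Mc_n\wto Mc$ in $[\sH]^2$. Then the corresponding solutions $w_n=[\eta_n,\theta_n]$ satisfy
\begin{equation}\label{conv}
\begin{gathered}
w_n\to w\ \text{ in }\sC\text{ and in }\sY,\quad\text{weakly in }W^{1,2}(0,T;[H]^2),\\
\text{and weakly-$*$ in }L^\infty(0,T;D).
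\end{gathered}
\end{equation}
If $\{\eta_{0,n}\}$ and $\{u_n\}$ are bounded in $L^\infty$, then also $\eta_n\to\eta$ weakly-$*$ in $L^\infty(Q)$.
\end{description}
\end{mTh}

\begin{mTh}\label{th2}
Let $\eps\ge0$, $w_0\in D$, and $K\in\mathfrak K$.
\begin{description}
\item[\textmd{(II-A)}] The problem {\rm(OP)}$_\eps^K$ has an optimal control.
\item[\textmd{(II-B)}] Assume \eqref{data} and {\rm(A4)}, and let $c_n^*=[u_n^*,v_n^*]$ be optimal for {\rm(OP)}$_{\eps_n}^{K_n}$ with initial value $w_{0,n}$. Then there are a subsequence $\{n_i\}$ and an optimal control $c^{**}=[u^{**},v^{**}]$ of {\rm(OP)}$_\eps^K$ with $Mc_{n_i}^*\wto Mc^{**}$ in $[\sH]^2$.
\end{description}
\end{mTh}

To a state $w=[\eta,\theta]$ with a flux $\sigma$ as in (I-A) we attach the functions
\begin{equation}\label{coef}
\begin{gathered}
\lambda:=g'(\eta),\quad \mu:=\alpha''(\eta)f_\eps(\nabla\theta),\quad \omega:=\alpha'(\eta)\sigma,\quad A:=\alpha(\eta)\nabla^2f_\eps(\nabla\theta),\\
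r=[r_1,r_2]:=[M_\eta(\eta-\eta_{\rm ad}),\,M_\theta(\theta-\theta_{\rm ad})].
\end{gathered}
\end{equation}
Note that $|\lambda|,|\omega|\le L$, that $0\le\mu\in L^\infty(0,T;H)$, and that $A$ is symmetric and nonnegative. If $\eps>0$, then $\sigma=\nabla f_\eps(\nabla\theta)$.

\begin{mTh}\label{th3}
Let $w_0\in D$ and $K\in\mathfrak K$, and assume {\rm(r.s.0)}.
\begin{description}
\item[\textmd{(III-A)}] Let $c^*=[u^*,v^*]$ be an optimal control, and form \eqref{coef} with its state. Then the system
\begin{align}
-\partial_tp-\Delta p+(\lambda+\mu)p+\omega\cdot\nabla z&=r_1\ \text{ in }\sV^*,& p(T)&=0,\label{adj1}\\
-\partial_t(\alpha_0z)-\Div(A\nabla z+\nu^2\nabla z+p\omega)&=r_2\ \text{ in }\sV_0^*,& z(T)&=0,\label{adj2}
\end{align}
has exactly one solution $[p,z]\in\sZ$, and
\begin{equation}\label{opt}
M_u\bigl(u^*-\proj_K(-p)\bigr)=0,\qquad M_v(v^*+z)=0.
\end{equation}
\item[\textmd{(III-B)}] In the setting of {\rm(II-B)}, let $\{\eta_{0,n}\}$, $\{\kappa_n^0\}$, $\{\kappa_n^1\}$ be bounded in $L^\infty$. Take $\{n_i\}$ and $c^{**}$ as in {\rm(II-B)}; if $M_u=0$, choose them so that $u_{n_i}^*\wto u^{**}$ in $\sH$. Then
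\begin{equation}\label{reg}
u^{**}\in L^\infty(Q),\qquad M_vv^{**}\in W^{1,2}(0,T;V_0^*)\cap\sV_0\subset C([0,T];H),
\end{equation}
and
\begin{gather*}
M_uu_{n_i}^*\to M_uu^{**}\text{ in }\sH,\qquad u_{n_i}^*\to u^{**}\text{ weakly-$*$ in }L^\infty(Q),\\
M_vv_{n_i}^*\to M_vv^{**}\text{ in }C([0,T];H),\text{ in }\sV_0,\text{ and in }W^{1,2}(0,T;V_0^*).
\end{gather*}
\end{description}
\end{mTh}

\begin{rem}\label{rem:misprint}
In \cite[Main Theorem 3 (III-B)]{AKSY}, the counterpart of \eqref{reg} is printed with $L^\infty(0,T;V_0)$ in place of $\sV_0=L^2(0,T;V_0)$. The proof given there identifies $M_vv^{**}$ with a multiple of the second component of an element of $\sZ$, which yields exactly \eqref{reg}. We therefore read the exponent $\infty$ as a misprint, and we do not prove the $L^\infty(0,T;V_0)$ bound.

The choice made for $M_u=0$ is always possible, because every $u^{**}\in K$ is then optimal and $\{u_n^*\}$ is bounded. The same choice is made in the proof in \cite{AKSY}.
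\end{rem}

\begin{mTh}\label{th4}
Let $\eps\ge0$, $w_0\in D$, and $K\in\mathfrak K$. Let $c^*=[u^*,v^*]$ be any optimal control, with state $w=[\eta,\theta]$ and flux $\sigma\in\partial f_\eps(\nabla\theta)$ as in {\rm(I-A)}. Then there are $[p,z]\in\sY$, $\xi\in\sH$ and $\zeta\in\sW_0^*$ such that \eqref{opt} holds, $p\in W^{1,2}(0,T;V^*)$, and
\begin{gather}
-\partial_tp-\Delta p+(\lambda+\mu)p+\alpha'(\eta)\xi=r_1\ \text{ in }\sV^*,\qquad p(T)=0,\label{lim1}\\
(\alpha_0z,\partial_t\psi)+\langle\zeta,\psi\rangle+(\nu^2\nabla z+p\omega,\nabla\psi)=(r_2,\psi)\quad\text{for all }\psi\in\sW_0.\label{lim2}
\end{gather}
Moreover, $\xi=\sigma\cdot\nabla z$, and $\langle\zeta,\psi\rangle=(A\nabla\psi,\nabla z)$ for all $\psi$ in
\begin{equation}\label{T}
\sT:=\{\psi\in\sW_0\mid|\nabla\psi|\le mf_\eps(\nabla\theta)\text{ a.e.\ in }Q\text{ for some }m\ge1\}.
\end{equation}
If $\eps>0$, then $\sigma=\nabla f_\eps(\nabla\theta)$ and $\zeta=-\Div(A\nabla z)$ in $\sW_0^*$.
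\end{mTh}

\begin{rem}
Without (r.s.0) the matrix $A$ may be unbounded. The last identity then means that $\psi\mapsto\int_QA\nabla z\cdot\nabla\psi$, defined for $\psi\in\sW_0$ with bounded gradient, has $\zeta$ as its unique continuous extension.

For $\eps=0$, \cite[Main Theorem 4]{AKSY} gives no formula for $\xi$ or $\zeta$. We identify $\xi$ completely and $\zeta$ on $\sT$. Our multipliers are constructed directly, rather than as limits of regularized ones.
\end{rem}

\section{Proof of Main Theorem \ref{th1}}

We begin with the error bound, which is also the basis of Section 6.

\begin{keyLem}\label{key1}
Let $\eps\ge0$, and let $w_1,w_2\in\sE$ be solutions with forcings $F_1,F_2\in\sY^*$ and $w_1(0)=w_2(0)$. Then
\[
|w_1-w_2|_{\sC}+|w_1-w_2|_{\sY}\le C_*|F_1-F_2|_{\sY^*}.
\]
\end{keyLem}

\begin{proof}
Write $w_j=[\eta_j,\theta_j]$, $q=[p,z]:=w_1-w_2$, and $b_j:=f_\eps(\nabla\theta_j)$. Subtract the two equations \eqref{S1} with $\varphi=p$. Add \eqref{S2} for $w_1$ with $\psi=\theta_2$, and for $w_2$ with $\psi=\theta_1$. The terms containing $\alpha$ have the integrand
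\[
\bigl(\alpha'(\eta_1)-\alpha'(\eta_2)\bigr)p\,b_1+\bigl(\alpha'(\eta_2)p+\alpha(\eta_1)-\alpha(\eta_2)\bigr)(b_1-b_2)\ge-2L|p||\nabla z|,
\]
by the convexity of $\alpha$ and \eqref{f1}. Also $(g(\eta_1)-g(\eta_2))p\ge-Lp^2$. Together with \eqref{chain}, this gives \eqref{diffineq} with the sign $+$ and $F=F_1-F_2$. Lemma \ref{lem:gronwall} applies.
\end{proof}

The next lemma, a standard monotonicity argument (cf.\ \cite{Lions}), gives both existence and continuous dependence.

\begin{lem}\label{lem:closure}
Let $0\le\eps_n\to\eps$ and $F_n\wto F$ in $[\sH]^2$. Let $\{w_n\}$ be bounded in $\sE$, with fluxes $\sigma_n\in\partial f_{\eps_n}(\nabla\theta_n)$. Suppose that $\rho_n:=\cR_{\eps_n}(w_n,\sigma_n)-F_n$ satisfies
\[
\rho_n\wto0\text{ in }\sY^*,\qquad\langle\rho_n,w_n\rangle=0.
\]
Then a subsequence converges as in \eqref{conv} to some $w\in\sE$, and $w$ has a flux $\sigma$ with $\cR_\eps(w,\sigma)=F$.
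\end{lem}

\begin{proof}
By (Fact 1), a subsequence has all the convergences \eqref{conv}, except that the one in $\sY$ is so far only weak. We may also assume $\sigma_n\to\sigma$ weakly-$*$ in $[L^\infty(Q)]^N$.

By hypothesis $\langle\rho_n,w_n-w\rangle\to0$. In this pairing, the terms with no gradient on $w_n-w$ tend to $0$, since their other factors are bounded in $\sH$. Using $\nabla w_n\wto\nabla w$, we obtain
\begin{equation}\label{strong}
\|\nabla(\eta_n-\eta)\|^2+\nu^2\|\nabla(\theta_n-\theta)\|^2+\bigl(\alpha(\eta_n)\sigma_n,\nabla(\theta_n-\theta)\bigr)\to0.
\end{equation}
Convexity and \eqref{f1} give
\[
\sigma_n\cdot\nabla(\theta_n-\theta)\ge f_{\eps_n}(\nabla\theta_n)-f_{\eps_n}(\nabla\theta)\ge\nabla f_\eps(\nabla\theta)\cdot\nabla(\theta_n-\theta)-2|\eps_n-\eps|.
\]
Since $\alpha(\eta_n)\to\alpha(\eta)$ in $\sH$, the last term of \eqref{strong} has a nonnegative lower limit. Hence $w_n\to w$ in $\sY$.

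For each $y\in\mathbb Q^N$, the inequality $f_{\eps_n}(y)\ge f_{\eps_n}(\nabla\theta_n)+\sigma_n\cdot(y-\nabla\theta_n)$ now passes to the weak limit in $\sH$. Thus $\sigma$ is a flux of $w$. Finally, $g(\eta_n)$ and $\alpha'(\eta_n)f_{\eps_n}(\nabla\theta_n)$ converge strongly in $L^2(Q)$ by (Fact 4), and $\alpha(\eta_n)\sigma_n$ converges weakly. So $\cR_{\eps_n}(w_n,\sigma_n)\wto\cR_\eps(w,\sigma)$, and this limit equals $F$.
\end{proof}

\paragraph{Proof of Main Theorem \ref{th1} (I-A).}
Uniqueness follows from Key-Lemma \ref{key1}. For existence, take increasing finite-dimensional subspaces $D_n\subset C^\infty(\overline\Omega)\times C_c^\infty(\Omega)$ whose union is dense in $D$. With $\eps_n:=\eps+1/n$, the energy
\[
\mathcal F_n(\eta,\theta):=\int_\Omega\Bigl(\frac12|\nabla\eta|^2+\frac{\nu^2}2|\nabla\theta|^2+G(\eta)+\alpha(\eta)f_{\eps_n}(\nabla\theta)\Bigr)dx
\]
is of class $C^2$ on $D_n$. So the ordinary differential system
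\[
\bigl([\partial_t\eta_n,\alpha_0\partial_t\theta_n],\phi\bigr)_H+\mathcal F_n'(w_n)\phi=(Mc,\phi)_H\qquad(\phi\in D_n)
\]
has a local solution $w_n$ in $D_n$ starting from the $D$-orthogonal projection of $w_0$. The choice $\phi=\partial_tw_n$ yields
\[
\frac{\delta_*}2\int_0^t|\partial_tw_n|_H^2\,dt'+\mathcal F_n(w_n(t))\le\mathcal F_n(w_n(0))+\frac{\|Mc\|^2}{2\delta_*}.
\]
As $G\ge0$ grows at most quadratically, $w_n$ exists on $[0,T]$ and
\begin{equation}\label{apriori}
|w_n|_{\sE}\le C\bigl(1+\eps+|w_0|_D+\|Mc\|\bigr),
\end{equation}
with $C$ independent of $n,\eps,w_0,c$.

The functional $\rho_n:=\cR_{\eps_n}(w_n,\nabla f_{\eps_n}(\nabla\theta_n))-Mc$ is bounded in $\sY^*$ uniformly in $n$, and vanishes on $L^2(0,T;D_n)$. Hence Lemma \ref{lem:closure} applies. It gives $w$ and $\sigma$ with $\cR_\eps(w,\sigma)=Mc$ and $w(0)=w_0$, and $w$ inherits \eqref{apriori}. By \eqref{S1}, $-\Delta\eta\in\sH$. So $\eta\in L^2(0,T;H^2(\Omega))$ by the $H^2$-estimate for the Neumann problem \cite[Theorem 9.26]{Brezis}.

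Now let $|\eta_0|\le R$ and $|M_uu|\le R$. As in \cite{AKSY}, we compare $\eta$ with constants. By (A2), choose $\ell_+\ge R$ and $\ell_-\le-R$ with $g(\ell_+)\ge R$ and $g(\ell_-)\le-R$. Test \eqref{S1} with $\varphi=\max\{\eta-\ell_+,0\}$. Where $\varphi>0$, we have $\alpha'(\eta)\ge0$ and $M_uu-g(\eta)\le g(\ell_+)-g(\eta)\le L\varphi$. Thus $\frac d{dt}|\varphi|_H^2\le2L|\varphi|_H^2$, and $\varphi=0$. The lower bound is symmetric, so
\begin{equation}\label{Linf}
\ell_-\le\eta\le\ell_+\quad\text{a.e.\ in }Q,
\end{equation}
where $\ell_\pm$ depend only on $R$ and $g$. \qed

\paragraph{Proof of Main Theorem \ref{th1} (I-B).}
The solutions $w_n$ are bounded in $\sE$ by \eqref{apriori}. Lemma \ref{lem:closure}, with $F_n=Mc_n$ and $\rho_n=0$, applies to every subsequence. Each limit solves (S)$_\eps$ with initial value $w_0$, and so equals $w$. This proves \eqref{conv}. The last assertion follows from \eqref{Linf}. \qed

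\section{Proof of Main Theorem \ref{th2}}

Assume (A4), and write $P_n:=\proj_{K_n}$ and $P:=\proj_K$. For $h\in\sH$ we have $P_nh\to Ph$ a.e.\ and $|P_nh-\bar\kappa|\le|h-\bar\kappa|$. Hence, as in \cite{AKSY},
\begin{equation}\label{proj}
P_nh\to Ph\quad\text{in }\sH.
\end{equation}
If $K_n\ni u_n\wto u$, then $(u-P_nu,u_n-P_nu)\le0$ gives $\|u-Pu\|^2\le0$ in the limit. So $u\in K$.

Assume also \eqref{data}, and let $\cJ^n$ be the cost for $\eps_n$ and $w_{0,n}$. Take any $c_n=[u_n,v_n]\in\Uad^{K_n}$ with $\cJ^n(c_n)\le\inf_{\Uad^{K_n}}\cJ^n+1/n$. For every $c=[u,v]\in\Uad^K$, \eqref{proj} and (I-B) give
\begin{equation}\label{limsup}
\limsup_{n\to\infty}\cJ^n(c_n)\le\lim_{n\to\infty}\cJ^n([P_nu,v])=\cJ_\eps(c).
\end{equation}
If $M_u=0$, replace $u_n$ by $\bar\kappa$; if $M_v=0$, replace $v_n$ by $0$. This changes neither $Mc_n$ nor $\cJ^n(c_n)$. Then $\{c_n\}$ is bounded by \eqref{limsup}, and a subsequence converges weakly to some $c^{**}\in\Uad^K$. By (I-B) and the weak lower semicontinuity of the norm,
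\[
\cJ_\eps(c^{**})\le\liminf_{i\to\infty}\cJ^{n_i}(c_{n_i})\le\cJ_\eps(c)\quad\text{for all }c\in\Uad^K.
\]
Constant sequences of data give (II-A), and $c_n=c_n^*$ gives (II-B). \qed

\section{Proof of Main Theorem \ref{th3}}

The following multiplier rule is the core of Main Theorems \ref{th3} and \ref{th4}. It does not require (r.s.0).

\begin{keyLem}\label{key2}
Let $\eps\ge0$, $w_0\in D$, and $K\in\mathfrak K$. Let $c^*$ be an optimal control, with state $w=[\eta,\theta]$ and flux $\sigma$ as in {\rm(I-A)}. Then there is $q=[p,z]\in\sY$, with $p\in W^{1,2}(0,T;V^*)$, which satisfies \eqref{adj1}, \eqref{opt}, and
\begin{equation}\label{weak2}
(\alpha_0z,\partial_t\psi)+(A\nabla\psi,\nabla z)+(\nu^2\nabla z+p\omega,\nabla\psi)=(r_2,\psi)\quad\text{for all }\psi\in\sT.
\end{equation}
\end{keyLem}

\begin{proof}
Let $\Phi$ be the linear space of all $\phi=[\varphi,\psi]$ with $\varphi\in C^1(\overline Q)$, $\varphi(0)=0$, and $\psi\in\sT$. Since $f_\eps(\nabla\theta)\in L^\infty(0,T;H)$, we have $\Phi\subset\sE$. With $m$ as in \eqref{T}, \eqref{f2} gives $|A\nabla\psi|\le m\alpha(\eta)\in\sH$. We can therefore define a linear map $\cL:\Phi\to\sY^*$ by
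\[
\cL\phi:=\bigl[\partial_t\varphi-\Delta\varphi+(\lambda+\mu)\varphi+\omega\cdot\nabla\psi,\ \ \alpha_0\partial_t\psi-\Div(A\nabla\psi+\nu^2\nabla\psi+\varphi\omega)\bigr].
\]

\emph{Step 1: the residual of a trial function.}
Fix $\phi\in\Phi$, and let $0\le s\le1/(2m)$. Put
\[
\sigma_s:=\begin{cases}\nabla f_\eps(\nabla\theta+s\nabla\psi)&\text{where }f_\eps(\nabla\theta)>0,\\ \sigma&\text{where }f_\eps(\nabla\theta)=0.\end{cases}
\]
On the second set $\nabla\psi=0$. On the first, $f_\eps(\nabla\theta+s\nabla\psi)\ge\frac12f_\eps(\nabla\theta)$ by \eqref{f1}. Hence $\sigma_s$ is a flux of $w+s\phi$, and $\sigma_0=\sigma$. At almost every point of $Q$, the map $s\mapsto\sigma_s$ is $C^1$, with $|\partial_s\sigma_s|\le2m$ by \eqref{f2}.

It follows that the three nonlinear terms
\[
g(\eta+s\varphi),\qquad\alpha'(\eta+s\varphi)f_\eps(\nabla\theta+s\nabla\psi),\qquad\alpha(\eta+s\varphi)\sigma_s
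\]
are $C^1$ in $s$ at almost every point. Their $s$-derivatives are bounded by $C(1+|\eta|+|\nabla\theta|)\in\sH$, with $C$ independent of $s$. At $s=0$ these derivatives are $\lambda\varphi$, \ $\mu\varphi+\omega\cdot\nabla\psi$, and $\varphi\omega+A\nabla\psi$. By dominated convergence,
\begin{equation}\label{residual}
\cR_\eps(w+s\phi,\sigma_s)=Mc^*+s\cL\phi+o(s)\quad\text{in }\sY^*,\text{ as }s\downarrow0.
\end{equation}

\emph{Step 2: a first order inequality.}
Let $d\in\Uad^K-c^*$, and let $w_s$ be the state of the admissible control $c^*+sd$. Apply Key-Lemma \ref{key1} to the pair $w_s,w$ and, using \eqref{residual}, to the pair $w_s,w+s\phi$. This gives
\[
\|w_s-w\|=O(s),\qquad\|w_s-w-s\phi\|\le s\sqrt T\,C_*|Md-\cL\phi|_{\sY^*}+o(s).
\]
Since $c^*$ is optimal and the cost is quadratic in the state and the control,
\[
0\le\cJ_\eps(c^*+sd)-\cJ_\eps(c^*)=(r,w_s-w)+s(Mc^*,d)+O(s^2).
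\]
Divide by $s$ and let $s\downarrow0$. With $\Lambda:=\sqrt T\,C_*\|r\|$, which does not depend on $\phi$ or $d$, we obtain
\begin{equation}\label{penalty}
(r,\phi)+(Mc^*,d)+\Lambda|Md-\cL\phi|_{\sY^*}\ge0.
\end{equation}

\emph{Step 3: separation.}
As $\phi$ ranges over $\Phi$ and $d$ over $\Uad^K-c^*$, the pairs $[Md-\cL\phi,\,(r,\phi)+(Mc^*,d)]$ form a convex set containing the origin. By \eqref{penalty} and Lemma \ref{lem:sep}, there is $q=[p,z]\in\sY$ such that, for all these $\phi$ and $d$,
\[
(r,\phi)-\langle\cL\phi,q\rangle+\bigl(M(c^*+q),d\bigr)\ge0.
\]
Taking $\phi=0$ gives $M_u(u^*+p,u-u^*)\ge0$ for all $u\in K$, and $M_v(v^*+z)=0$. This is \eqref{opt}. Taking $d=0$ and $\pm\phi$ gives $\langle\cL\phi,q\rangle=(r,\phi)$, which for $\phi=[0,\psi]$ is \eqref{weak2}.

\emph{Step 4: the equation for $p$.}
For $\phi=[\varphi,0]$ the same identity reads
\[
(p,\partial_t\varphi)+\langle B,\varphi\rangle=0,\qquad B:=-\Delta p+(\lambda+\mu)p+\omega\cdot\nabla z-r_1,
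\]
and $B\in\sV^*$ by (Fact 3). Take $\varphi=\chi(t)e(x)$, with $e$ in the dense subspace $C^\infty(\overline\Omega)$ of $V$. The choices $\chi\in C_c^\infty(0,T)$ show that $\partial_tp=B$. The choice $\chi(t)=t$ then shows that $p(T)=0$. This is \eqref{adj1}.
\end{proof}

\paragraph{Proof of Main Theorem \ref{th3} (III-A).}
Under (r.s.0), $\eta$ is bounded by (I-A), and so $A$ is bounded by \eqref{f2}. Thus
\[
\cB[p,z]:=\bigl[-\Delta p+(\lambda+\mu)p+\omega\cdot\nabla z,\ \ -\Div(A\nabla z+\nu^2\nabla z+p\omega)\bigr]
\]
is a bounded operator from $\sY$ to $\sY^*$. Let $q$ be given by Key-Lemma \ref{key2}. Since $f_\eps\ge\eps>0$, we may take $\psi=\chi(t)e(x)$ in \eqref{weak2}, with $e\in C_c^\infty(\Omega)$ and $\chi$ as in Step 4. The argument of that step shows that $\alpha_0z\in W^{1,2}(0,T;V_0^*)$ and that \eqref{adj2} holds. By (Fact 2) with $\beta=1/\alpha_0$, we have $q\in\sZ$.

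It remains to prove uniqueness. Suppose that $\tilde q=[\tilde p,\tilde z]\in\sZ$ and $F\in\sY^*$ satisfy
\begin{equation}\label{linear}
-\partial_t[\tilde p,\alpha_0\tilde z]+\cB\tilde q=F,\qquad\tilde q(T)=0.
\end{equation}
Pair this with $\tilde q(t)$, and use \eqref{chain}, $\mu\ge0$, $A\ge0$, and $|\lambda|,|\omega|\le L$. The result is \eqref{diffineq} with the sign $-$. So Lemma \ref{lem:gronwall} gives the energy estimate (cf.\ \cite{ASY})
\begin{equation}\label{linest}
|\tilde q|_{\sC}+|\tilde q|_{\sY}\le C_*|F|_{\sY^*}.
\end{equation}
The case $F=0$ is uniqueness. \qed

\paragraph{Proof of Main Theorem \ref{th3} (III-B).}
We write $n$ for $n_i$, and may assume $\eps_n\ge\eps/2$. Then (III-A) applies to $c_n^*$ and to $c^{**}$. Let $q_n=[p_n,z_n]$ and $q=[p,z]$ be their adjoint states, and mark by the index $n$ all the objects attached to $c_n^*$.

By (I-B), $w_n\to w$ in $\sY$, and $\{w_n\}$ is bounded in $\sE$. By \eqref{Linf}, $\{\eta_n\}$ is bounded in $L^\infty(Q)$. Hence $\lambda_n,\omega_n,A_n$ are uniformly bounded and converge in measure to $\lambda,\omega,A$. Also $\{\mu_n\}$ is bounded in $L^\infty(0,T;H)$, and $\mu_n\to\mu$ in $\sH$ by (Fact 4). By (Fact 3) and dominated convergence,
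\[
|(\mu_n-\mu)p|_{\sV^*}^2\le C\int_0^T|\mu_n-\mu|_H^2\,|p|_V^2\,dt\to0.
\]
With (Fact 4) for the other terms, we see that the operators $\cB_n$ are uniformly bounded and that $\cB_nq\to\cB q$ in $\sY^*$.

The difference $q_n-q$ solves \eqref{linear} with the operator $\cB_n$ and the right-hand side
\[
F_n=M_\eta[\eta_n-\eta,0]+M_\theta[0,\theta_n-\theta]+(\cB-\cB_n)q\to0\quad\text{in }\sY^*.
\]
By \eqref{linest}, $q_n\to q$ in $\sC$ and in $\sY$. By \eqref{linear} and (Fact 2), then, $q_n\to q$ in $\sZ$. Now \eqref{opt} gives
\[
M_vv_n^*=-M_vz_n,\quad M_vv^{**}=-M_vz,\quad M_uu_n^*=M_uP_n(-p_n),\quad M_uu^{**}=M_uP(-p).
\]
The first two identities prove the assertions on $v$. The last two give $M_uu_n^*\to M_uu^{**}$ in $\sH$, by \eqref{proj} and because $P_n$ is nonexpansive. Finally, $\{u_n^*\}$ is bounded in $L^\infty(Q)$ and $u_n^*\wto u^{**}$ in $\sH$. So $u^{**}\in L^\infty(Q)$, and the convergence is weak-$*$. \qed

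\section{Proof of Main Theorem \ref{th4}}

Take $[p,z]$ from Key-Lemma \ref{key2}; it satisfies \eqref{opt}. With $\xi:=\sigma\cdot\nabla z\in\sH$, equation \eqref{adj1} becomes \eqref{lim1}. The formula
\[
\langle\zeta,\psi\rangle:=(r_2,\psi)-(\alpha_0z,\partial_t\psi)-(\nu^2\nabla z+p\omega,\nabla\psi)
\]
defines a bounded functional on $\sW_0$ which satisfies \eqref{lim2}. By \eqref{weak2}, it equals $(A\nabla\psi,\nabla z)$ for $\psi\in\sT$.

Let $\eps>0$. Then $\partial f_\eps=\{\nabla f_\eps\}$, and $|A\nabla z|\le\alpha(\eta)|\nabla z|/\eps\in L^1(Q)$. Every $\psi\in\sW_0$ with bounded gradient belongs to $\sT$, so that $\langle\zeta,\psi\rangle=\int_QA\nabla z\cdot\nabla\psi$ for such $\psi$. These functions are dense in $\sW_0$. Indeed, the Dirichlet eigenfunctions of $-\Delta$ are smooth on $\overline\Omega$, and the eigenfunction expansion of any $\psi\in\sW_0$ converges in $\sW_0$ and has coefficients in $W^{1,2}(0,T)\subset L^\infty(0,T)$. Hence $\zeta=-\Div(A\nabla z)$ in $\sW_0^*$. \qed

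\end{document}
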